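# The Toll on the Bypass: Tight Lower Bounds on Regret and Oracle Calls for Contextual Bandits under Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits with $K$ actions and a realizable class of $N$ predictors. The FALCON algorithm of Simchi-Levi and Xu attains $\widetilde O(\sqrt{KT\log N})$ regret with $O(\log\log T)$ calls to an offline regression oracle, or $O(\log T)$ calls if the horizon $T$ is unknown. We determine how far these guarantees can be improved. Let $d=K\log N$. For large classes and every budget $M$, the minimax regret with $M$ calls is, up to universal constants,
$$\sqrt{dT}\,(T/d)^{1/(2^{M+2}-2)}.$$
The lower bound holds even if a call can evaluate the whole class on any data, calls are timed adaptively, and the learner keeps learning between calls. It follows that optimal regret takes $\log_2\log(T/d)\pm O(1)$ calls. We also show that it takes $\Theta(\log(T/d))$ calls when the horizon is unknown. With unlimited calls, our argument gives an $\Omega(\sqrt{KT\log N})$ lower bound, closing a $\sqrt{\log K}$ gap that dates from 2012.

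## 1. Introduction

A contextual bandit algorithm that uses a rich model class pays two costs. It loses reward while it learns, and it spends computation each time it fits the model. Reductions to regression measure the first cost by regret and the second by the number of oracle calls.

Simchi-Levi and Xu (2022) show that both costs can be very small under realizability. Their algorithm, FALCON, fits a least squares predictor at the start of each epoch and explores by the inverse gap weighting rule of Abe and Long (1999) and Foster and Rakhlin (2020). It achieves $\widetilde O(\sqrt{KT\log N})$ regret with $O(\log T)$ fits. If $T$ is known, $O(\log\log T)$ fits suffice, at the price of a further $\log\log T$ factor in the regret bound.

To our knowledge, neither cost has a matching lower bound. On the statistical side, the bound of Agarwal et al. (2012) is $\Omega(\sqrt{KT\log N/\log K})$, which leaves a factor $\sqrt{\log K}$. On the computational side, it has not been ruled out that a constant number of calls suffices. FALCON ignores its feedback between fits and uses the oracle in the plainest way. Another algorithm might submit synthetic data, refine its predictors online, and refit only when the rewards suggest a need.

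### 1.1. Our Contributions

We address the following question: *What is the smallest regret achievable with $M$ calls to an offline oracle?*

We answer it up to universal constants, for all $M$ simultaneously. The optimum is attained by the FALCON+ variant of the algorithm with a retuned epoch schedule. In the worst case, none of the extra freedoms above improves on it by more than a constant factor. Table 1 summarizes the results.

**Table 1.** Finite classes and i.i.d. contexts, under Assumption 1 below. Here $d=K\log N$.

| Quantity | Previously known | This paper |
|---|---|---|
| Regret, unlimited calls | between $\sqrt{dT/\log K}$ and $\sqrt{dT}$ | $\Theta(\sqrt{dT})$ |
| Regret, $M$ calls | no lower bound depending on $M$ | $\Theta\big(\sqrt{dT}\,(T/d)^{1/(2^{M+2}-2)}\big)$ |
| Calls for optimal regret, known $T$ | $O(\log\log T)$, with extra $\log\log T$ factors in regret | $\log_2\log(T/d)\pm O(1)$ |
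| Calls for optimal regret, unknown $T$ | $O(\log T)$ | $\Theta(\log(T/d))$ |

The first row applies to all algorithms, including those that know the class completely. It also gives a tight lower bound for bandits with expert advice against an oblivious adversary. We then extend the second row to nonparametric classes.

### 1.2. Learning Model

There are $K\ge2$ actions and a context space $\mathcal X$, which we take to be finite but arbitrarily large. In round $t$, a pair $(x_t,r_t)\in\mathcal X\times[0,1]^K$ is drawn independently from a fixed distribution. The learner sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$.

The class $\mathcal F$ is a list of $N$ predictors $f_i:\mathcal X\times[K]\to[0,1]$, possibly with repetitions. Realizability means that $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$ is on the list. An *instance* consists of a context space, a class and a realizable distribution. The expected regret is
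$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

**Unrestricted setting.** The learner knows $\mathcal F$ and has unlimited computation.

**Oracle setting.** Computation is still unlimited, but $\mathcal F$ is a black box. After seeing $x_t$, the learner may perform any adaptive sequence of two operations.

- A *read* of an index $i$ reveals the entire function $f_i$.
- A *scan* of a context $x$, observed or synthetic, reveals $f_i(x,a)$ for all $i$ and $a$.

A round in which the learner scans counts as **one call**, however many contexts it scans. The total number of reads is at most $Q$. The total number of scans is at most $B$, where $B$ is any finite number that does not depend on $\mathcal X$.

A least squares call is simulated by scanning the contexts in its input, computing the index of a minimizer, and reading that predictor. The same works for weighted least squares, cost-sensitive classification, empirical risk minimization with any loss, and posterior sampling. Our lower bounds therefore apply to all of these oracles. They hold even if the context distribution is known.

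### 1.3. Related Work

#### 1.3.1. Lower Bounds on Regret

Agarwal et al. (2012) use $S$ contexts with an independent bandit problem in each. This class has size $K^S$ and regret of order $\sqrt{SKT}$, so the construction cannot avoid the $\log K$ loss. Seldin and Lugosi (2016) obtain the same rate for bandits with expert advice.

For expert advice, Kale (2014) improves the EXP4 bound of Auer et al. (2002) to $O(\sqrt{KT\log(N/K)})$ for $N\ge2K$. Ito (2024) and Cesa-Bianchi et al. (2024) prove matching lower bounds for learners that must choose an expert before seeing the advice. Chase, Ito and Mehalel (2025) remove this restriction by using an adaptive adversary. These results do not cover a learner that sees i.i.d. contexts before acting. We take the idea of fresh random advice from this line of work.

#### 1.3.2. Lower Bounds on Batches and Oracle Calls

The exponents in our tradeoff are familiar from batched bandits (Perchet et al. 2016, Gao et al. 2019, Zhang, Ji and Zhou 2021, Jiang and Ma 2024). We borrow the pigeonhole argument over time windows from that literature. Those bounds withhold *feedback* from a learner that knows the class. They do not bound oracle calls, since with immediate feedback their instances can be solved without any oracle. For adaptive batch times, Gao et al. and Zhang et al. also lose factors that grow with the number of batches or the horizon.

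Hazan and Koren (2016) and Attias, Hanneke and Ramaswami (2025, 2026) prove oracle lower bounds for adversarial online learning. Like them, we hide a random class behind the oracle. Qin and Zhang (2026) extend the $O(\log T)$ and $O(\log\log T)$ upper bounds to large action spaces.

### 1.4. Technical Challenges and Our Approach

**Choosing among experiments.** A learner that sees every prediction can pick the most informative of $K$ actions in each round. We must limit this advantage at every posterior the learner can reach.

**Learning between calls.** During a long stretch without calls, the learner may collect enough data to identify $f^*$. An argument based only on sample size then says nothing.

**Random call times.** A randomized learner can hide which stretch it leaves without a call. Uniform averaging over the stretches would lose a factor $M$.

We handle the first difficulty with a sequential version of the truncated second moment method (see Ingster and Suslina 2003). We handle the second by integrating out the predictions that the learner has not inspected. For the third, we design windows whose penalties grow geometrically.

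### 1.5. Organization and Notations

Section 2 treats the unrestricted setting and Section 3 the oracle setting. Section 4 explains the analysis, and Section 5 concludes. Complete proofs are in the appendix. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $\mathcal H=\{\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K$ for the signed coordinate vectors.

## 2. Hard Instance and Guarantees

### 2.1. The Instance

Each predictor marks one action per context as slightly better or slightly worse than the rest. Let $\mathcal X=\mathcal H^N$ with the uniform distribution. For $x=(h_1,\dots,h_N)$ and an amplitude $\varepsilon\in(0,1]$, set
$$f_i(x,a)=\frac{1+\varepsilon h_i(a)}2 .\tag{1}$$
Rewards are Bernoulli. Predictors that mark the same action in one round are scattered independently in the next, so the learner cannot test a large group of them together.

### 2.2. Theoretical Guarantees

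**Theorem 1.** *Let $K\ge2$, $N\ge2^{16}K\log K$ and $T\ge1$. There is an $\varepsilon$ such that every algorithm, for some $f^*$ in the class (1), has*
$$\mathrm{Reg}(T)\ge\frac1{23}\min\left\{T,\sqrt{KT\log\frac{N}{K\log K}}\right\}.$$

For large $N\ge K^2$ and $T\ge K\log N$, this is $\Omega(\sqrt{KT\log N})$. FALCON's joint dependence on $K$ and $N$ is therefore optimal.

The greedy policies of the $f_i$ can serve as experts, so the theorem also holds for agnostic contextual bandits and for expert advice with an oblivious adversary. It matches the upper bound of Kale (2014), capped at $T$, whenever also $N\ge K\log^2K$.

## 3. General Offline Oracles

We now limit the number of calls. We work in the regime where the class is far too large to enumerate.

**Assumption 1.** With $d=K\log N$ and a sufficiently large universal constant $N_0$,
$$N\ge N_0,\qquad 2\le K\le\sqrt N,\qquad d\le T\le\exp(N^{1/20}).$$

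An algorithm in the oracle setting is *admissible* if $Q\le\sqrt N$. Let $\mathrm{Reg}^*(T,M)$ be the infimum of worst-case regret over admissible algorithms that make at most $M$ calls in expectation on every instance.

### 3.1. Tradeoffs and Guarantees

**Theorem 2.** *Under Assumption 1, for every integer $M\ge0$,*
$$\frac{R_M}{750}\le \mathrm{Reg}^*(T,M)\le150R_M,\qquad R_M:=\sqrt{dT}\,(T/d)^{1/(2^{M+2}-2)}.$$
*The upper bound is attained by FALCON+ with at most $M$ unweighted least squares calls at predetermined times.*

One, two and three calls give regret of order $d^{1/3}T^{2/3}$, $d^{3/7}T^{4/7}$ and $d^{7/15}T^{8/15}$.

**Corollary 1.** *Suppose also that $T\ge2d$, and fix $C\ge300$. The least $M$ with $\mathrm{Reg}^*(T,M)\le C\sqrt{dT}$ is $\log_2\log(T/d)$, up to an additive constant depending only on $C$.*

Thus the $\log\log T$ factor in the regret bound of Simchi-Levi and Xu (2022, Corollary 1) can be removed for expected regret. The $\log\log T$ calls cannot.

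An algorithm that does not know its horizon must do well at all times. Call it *$\rho$-competitive* if $\mathrm{Reg}(t)\le\rho\sqrt{dt}$ on every instance and for every $t\le T$.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds under Assumption 1, for every $\rho\ge104$. Every admissible $\rho$-competitive algorithm makes, on some instance, at least*
$$c\,\frac{\log(T/d)}{\log\rho}-1$$
*calls in expectation. FALCON+, with a schedule independent of $T$, is $\rho$-competitive with at most $C\log(T/d)/\log\rho+1$ least squares calls.*

The exponential gap between known and unknown horizons is therefore inherent. Allowing polylogarithmic slack in the regret saves only a $\log\log T$ factor in calls.

The method also applies to nonparametric classes.

**Theorem 4.** *Fix $p>0$, $\kappa\ge1$ and integers $K\ge2$, $M\ge0$. Put*
$$\beta=\frac1{2+p},\qquad\theta=\frac{1-\beta}{1-\beta^{M+1}}.$$
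*Consider finite classes of any size whose sup-norm covering number at every scale $\eta>0$ is at most $\exp(\eta^{-p})$. As $T\to\infty$, the minimax regret with $M$ calls and $T^\kappa$ reads is $\Omega(T^\theta(\log T)^{-1/p})$ and $O(T^\theta)$.*

### 3.2. Discussion

**Online refinement is allowed.** Between calls, the learner may aggregate, recalibrate or run any bandit algorithm over the predictors it has read, and it may read new ones. The lower bounds already account for this.

**Repeated calls in one round are free.** An algorithm such as that of Agarwal et al. (2014), which calls its oracle many times at each update, is charged once per update, provided it stays within the read budget. The bounds concern the number of distinct times at which the class is searched.

**The oracle bounds are black-box bounds.** They cover reductions that work for every class. They do not restrict algorithms that exploit a known structure such as linearity. Theorem 1 has no such limitation.

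## 4. Lower Bound Analysis

We analyze the learner in a *null world*, where all rewards are fair coins. Write $y_t=2r_t(a_t)-1$, and let $h_{i,t}\in\mathcal H$ be the mark of predictor $i$ at $x_t$. The likelihood ratio of predictor $i$ against the null world is
$$L_{i,t}=\prod_{s\le t}\big(1+\varepsilon y_sh_{i,s}(a_s)\big).$$

### 4.1. Seeing the Predictions Does Not Help Early

The expected growth of $\sum_iL_{i,t}^2$ is $\varepsilon^2$ times the part of this sum carried by predictors that mark $a_t$. This is a weighted balls-in-bins problem in which the learner picks the fullest bin.

We freeze each likelihood ratio once it exceeds a threshold $\lambda$. If there are at least $\lambda^2K\log K$ predictors, the fullest bin then holds only an $O(1/K)$ share in expectation. So for about $K\log\lambda/\varepsilon^2$ rounds, almost all likelihood mass stays on unfrozen predictors (Lemma 1). Their marks nearly cancel, and no action is predictably good. This gives Theorem 1.

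### 4.2. Data without a Call Do Not Help Later

For the oracle setting, we store the marks in a hidden random table. Suppose the learner makes no call in a window of rounds $(\sigma,\tau]$, and take $\varepsilon\asymp\sqrt{d/\sigma}$.

At time $\sigma$, no set of $\sqrt N$ predictors carries much likelihood mass. For an unread predictor, the marks inside the window are still uniform given everything the learner has seen. Each new likelihood factor therefore averages to exactly one, however long the window is. If the window has no call with probability $q$ in the null world, the regret is at least of order $q\,\tau\sqrt{d/\sigma}$, up to a small error in $q$ (Lemma 2).

### 4.3. From Windows to Schedules

To keep its regret of order $\sqrt{dT}$, the learner must follow time $\sigma$ with a call by time $O(\sqrt{\sigma T})$. This is the recursion behind FALCON's schedule for known $T$.

For a general budget we use $M+1$ disjoint windows, whose no-call probabilities sum to at least one. Each window is made twice as costly to miss as the next. Because the recursion takes square roots, these weights cost only a constant factor overall.

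## 5. Concluding Remarks

We have determined the optimal tradeoff between regret and offline oracle calls for large finite classes. After its schedule is retuned, FALCON+ is optimal up to constants at every point of this tradeoff.

**Future directions.** For $K\le N\le K\log^2K$, the minimax regret with i.i.d. contexts remains undetermined within a factor $O(\sqrt{\log\log K})$. It would be interesting to know whether the $K\log K$ in Theorem 1 reflects a real advantage of stochastic over adaptive contexts. Another question is whether our call bounds hold for an explicit class under a computational hardness assumption.

## References

- Abe N, Long PM (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal A, Dudík M, Kale S, Langford J, Schapire RE (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire RE (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
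- Attias I, Hanneke S, Ramaswami A (2025). Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.
- Attias I, Hanneke S, Ramaswami A (2026). Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
- Audibert JY (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).
- Cesa-Bianchi N, Eldowa K, Esposito E, Olkhovskaya J (2024). Improved regret bounds for bandits with expert advice. arXiv preprint.
- Chase Z, Ito S, Mehalel I (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv preprint.
- Foster DJ, Rakhlin A (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gao Z, Han Y, Ren Z, Zhou Z (2019). Batched multi-armed bandits problem. *NeurIPS*.
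- Hazan E, Koren T (2016). The computational power of optimization in online learning. *STOC*.
- Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Ito S (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
- Jiang R, Ma C (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
- Kale S (2014). Multiarmed bandits with limited expert advice. *COLT*.
- Perchet V, Rigollet P, Chassang S, Snowberg E (2016). Batched bandit problems. *Ann. Statist.* 44(2).
- Qin H, Zhang C (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Rakhlin A, Sridharan K, Tsybakov AB (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23(2).
- Seldin Y, Lugosi G (2016). A lower bound for multi-armed bandits with expert advice. *EWRL*.
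- Simchi-Levi D, Xu Y (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47(3).
- Zhang Z, Ji X, Zhou Y (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

## Appendix A. Proofs of Theorems 1–4

### A.1. Definitions

Let $(\mathcal G_t)$ be a filtration. For each $t\ge1$, let $I_t\subseteq[n]$ be $\mathcal G_{t-1}$-measurable. Let $h_{1,t},\dots,h_{n,t}\in\mathcal H$, $a_t\in[K]$ and $y_t\in\{\pm1\}$ be $\mathcal G_t$-measurable. Assume:

- **(a)** Given $\mathcal G_{t-1}$, the vectors $h_{i,t}$ with $i\in I_t$ are independent and uniform on $\mathcal H$.
- **(b)** Given $\mathcal G_{t-1}$, all the $h_{i,t}$, and $a_t$, the sign $y_t$ is uniform.

The action $a_t$ may depend on all the $h_{i,t}$. For $\varepsilon\in(0,1]$, define
$$L_{i,t}=\prod_{s\le t:\ i\in I_s}\big(1+\varepsilon y_sh_{i,s}(a_s)\big).$$
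Each $L_{i,t}$ is a nonnegative martingale with mean one. Fix $\lambda\ge1$, and call $i$ *light at time $t$* if $L_{i,s}\le\lambda$ for all $s\le t$. Set
$$W_t=\frac1n\sum_{i\text{ light at }t}L_{i,t}.$$

For $\mathcal G_{t-1}$-measurable weights $w_i$, condition (a) gives
$$\mathbb E\Big[\Big(\sum_{i\in I_t}w_ih_{i,t}(a_t)\Big)^2\,\Big|\,\mathcal G_{t-1}\Big]\le\mathbb E\Big[\Big\|\sum_{i\in I_t}w_ih_{i,t}\Big\|_2^2\,\Big|\,\mathcal G_{t-1}\Big]=\sum_{i\in I_t}w_i^2.\tag{2}$$

### A.2. The Likelihood Mass Stays Spread

**Lemma 1.** *If $n\ge\lambda^2K\log K$ and $t\varepsilon^2\le\frac K4\log\lambda$, then $\mathbb E|W_t-1|\le3/\sqrt\lambda$.*

*Proof.* Let $\tilde L_{i,s}$ be $L_{i,s}$ stopped the first time it exceeds $\lambda$. In round $s$ it can change only if $i$ belongs to $J_s=\{i\in I_s: i\text{ is light at }s-1\}$. Put
$$Z_s=\frac1n\sum_i\tilde L_{i,s},\qquad V_s=\frac1n\sum_i\tilde L_{i,s}^2.$$

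We first bound $V_s$. For $i\in J_s$, let $u_i=\tilde L_{i,s-1}^2/\lambda^2\in[0,1]$, and let $S_a=\sum_{i\in J_s}u_i|h_{i,s}(a)|$. By (a) and the inequality $e^u-1\le2u$ on $[0,1]$,
$$\mathbb E[e^{S_a}\mid\mathcal G_{s-1}]=\prod_{i\in J_s}\Big(1+\frac{e^{u_i}-1}K\Big)\le\exp\Big(\frac2K\sum_{i\in J_s}u_i\Big).$$
Since $\max_aS_a\le\log\sum_ae^{S_a}$, Jensen's inequality gives
$$\mathbb E[\max_aS_a\mid\mathcal G_{s-1}]\le\log K+\frac2K\sum_{i\in J_s}u_i.$$
By (b), the terms of $V_s-V_{s-1}$ that are linear in $y_s$ have mean zero. Hence
$$\mathbb E[V_s-V_{s-1}\mid\mathcal G_{s-1}]=\frac{\varepsilon^2\lambda^2}n\,\mathbb E[S_{a_s}\mid\mathcal G_{s-1}]\le\frac{\varepsilon^2}K(1+2V_{s-1}),$$
where we used $n\ge\lambda^2K\log K$. As $V_0=1$, for $s\le t$ we get $1+2\mathbb EV_s\le3e^{2s\varepsilon^2/K}\le3\sqrt\lambda$. In particular,
$$\mathbb EV_s\le\tfrac32\sqrt\lambda.\tag{3}$$

Next, $Z_s$ is a martingale with $Z_0=1$. By (2) and (3),
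$$\mathbb E(Z_t-1)^2\le\sum_{s\le t}\frac{\varepsilon^2\,\mathbb EV_{s-1}}n\le\frac{3\log\lambda}{8\lambda^{3/2}\log K}\le\frac1\lambda.$$
The last step uses $\log\lambda\le\sqrt\lambda$ and $\log K>3/8$.

Finally, every index that is not light has $\tilde L_{i,t}>\lambda$, so $0\le Z_t-W_t\le V_t/\lambda$. Therefore $\mathbb E|W_t-1|\le\lambda^{-1/2}+\frac32\lambda^{-1/2}$. ∎

**Proof of Theorem 1.** Take $n=N$ and
$$\lambda=\sqrt{\frac N{K\log K}}\ge256,\qquad\varepsilon=\min\Big\{1,\sqrt{\frac{K\log\lambda}{4T}}\Big\}.$$
Let $\mathbb E_0$ refer to running the algorithm with the class (1) and fair-coin rewards. Let $\mathcal G_t$ be generated by its random seed and the first $t$ rounds, and write $x_t=(h_{1,t},\dots,h_{n,t})$. Conditions (a) and (b) hold with $I_t=[n]$.

Now draw $i^*$ uniformly and let $f^*=f_{i^*}$. Changing measure on the first $t-1$ rewards gives
$$\mathbb E\,h_{i^*,t}(a_t)=\mathbb E_0\Big[\frac1n\sum_iL_{i,t-1}h_{i,t}(a_t)\Big].$$
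By Lemma 1, the indices that are not light at $t-1$ contribute at most $1-\mathbb E_0W_{t-1}\le3/\sqrt\lambda$. By (2), the contribution of the light indices has second moment at most
$$\frac\lambda{n^2}\sum_i\mathbb E_0L_{i,t-1}=\frac\lambda n\le\frac1\lambda.$$
Thus $\mathbb E\,h_{i^*,t}(a_t)\le4/\sqrt\lambda\le1/4$, whereas $\mathbb E\max_ah_{i^*,t}(a)=1/2$.

Each round therefore contributes at least $\varepsilon/8$ to the regret, on average over $i^*$. Some $i^*$ has $\mathrm{Reg}(T)\ge\varepsilon T/8$. Substituting $\varepsilon$ and using $8\sqrt8<23$ completes the proof. ∎

### A.3. The Cost of a Window without Calls

Fix an algorithm with at most $Q$ reads and $B$ scans. Contexts are uniform on $\mathcal X$. Draw a table of independent uniform entries $h_i(x)\in\mathcal H$, with rows $i$ and columns $x$, and write $h_i(x,a)$ for the $a$-th coordinate.

Given pairs $(\varepsilon_j,n_j)$, the *table class* consists of the constant $1/2$ and the predictors
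$$\frac{1+\varepsilon_jh_i}2,\qquad i\in[n_j],$$
listed in a fixed order and padded with copies of $1/2$ if needed. Rewards are Bernoulli. A read reveals at most one row and a scan at most one column.

Let $\mathbb P_0$ be the joint law of the table and the interaction when $f^*=1/2$. This null world is itself realizable, so the call budget applies to it.

**Lemma 2.** *Let $(\varepsilon,n)$ be one of the pairs, and let $0\le\sigma<\tau\le T$ be integers. Suppose $\lambda\ge1$ satisfies $n\ge\lambda^2K\log K$ and $\sigma\varepsilon^2\le\frac K4\log\lambda$. Let $q$ be the $\mathbb P_0$-probability that no call is made in rounds $(\sigma,\tau]$. Then for some table and some $f^*$ in its class,*
$$\mathrm{Reg}(\tau)\ge\frac{\varepsilon(\tau-\sigma)}8\,(q-\delta),\qquad\delta=\frac3{\sqrt\lambda}+\frac{Q\lambda}n+\frac{T(T+B)}{|\mathcal X|}.$$

*Proof.* Under $\mathbb P_0$, the seed, the contexts, the signs $y_t$ and the table are independent. Given the first three, the algorithm is a decision tree on the table. Thus, conditional on any adaptively inspected entries, the other entries remain independent and uniform. This stays true if we inspect further columns for the analysis.

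Call $x_t$ *fresh* if it was neither observed nor scanned before round $t$. All contexts are fresh except with probability at most $T(T+B)/|\mathcal X|$.

*Before the window.* Let $\mathcal G_t$ be generated by the seed, all $T$ contexts, the signs $y_1,\dots,y_t$, the entries inspected through round $t$, and the columns $x_1,\dots,x_t$. If $x_t$ is fresh, let $I_t$ be the rows in $[n]$ unread before round $t$. Otherwise let $I_t=\emptyset$. With $h_{i,t}=h_i(x_t)$, conditions (a) and (b) hold. Lemma 1 gives
$$\mathbb E_0|W_\sigma-1|\le3/\sqrt\lambda.\tag{4}$$

*Inside the window.* Let $E$ be the event that $x_1,\dots,x_\tau$ are fresh and there is no call in $(\sigma,\tau]$. Let $U\subseteq[n]$ be the rows still unread after round $\tau$. Let $\chi_{i,t}$ indicate that $h_i(x_t)=+e_a$ for some $a\ne a_t$.

If $f^*=(1+\varepsilon h_i)/2$, the regret in round $t$ is at least $\varepsilon\chi_{i,t}/2$. The density of the first $\tau$ rounds with respect to $\mathbb P_0$ is then
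$$\Lambda_i=\prod_{s\le\tau}\big(1+\varepsilon y_sh_i(x_s,a_s)\big).$$
Averaged over the table and a uniform $i\in[n]$, the regret is therefore at least
$$\frac\varepsilon2\sum_{t=\sigma+1}^\tau\mathbb E_0\Big[\mathbf 1_E\,\frac1n\sum_{i\in U}\Lambda_i\chi_{i,t}\Big].\tag{5}$$

Condition on the seed, the contexts, $y_1,\dots,y_\tau$, the entries inspected through round $\tau$, and the columns $x_1,\dots,x_\sigma$. This determines $E$, $U$, the actions, and every $L_{i,\sigma}$.

On $E$, for $i\in U$, the first $\sigma$ factors of $\Lambda_i$ multiply to $L_{i,\sigma}$. The entries $h_i(x_s)$ with $\sigma<s\le\tau$ are distinct and uninspected, hence independent and uniform. Each of their factors with $s\ne t$ has mean one. The factor with $s=t$ equals one whenever $\chi_{i,t}=1$, and this has probability $(K-1)/(2K)\ge1/4$. So the conditional expectation of $\Lambda_i\chi_{i,t}$ is at least $L_{i,\sigma}/4$.

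At most $Q$ rows lie outside $U$, and a light row has $L_{i,\sigma}\le\lambda$. Hence
$$\frac1n\sum_{i\in U}L_{i,\sigma}\ge W_\sigma-\frac{Q\lambda}n.$$
By (4), the quantity (5) is at least
$$\frac{\varepsilon(\tau-\sigma)}8\Big(\mathbb P_0(E)-\frac3{\sqrt\lambda}-\frac{Q\lambda}n\Big).$$
Since $\mathbb P_0(E)\ge q-T(T+B)/|\mathcal X|$, the lemma follows. ∎

**Parameters under Assumption 1.** For Theorems 2 and 3 we use $J\le N^{1/20}$ amplitudes, all with
$$n=\lfloor N^{9/10}\rfloor,\qquad\lambda=N^{1/8},\qquad|\mathcal X|=NT(T+B).$$
For $N\ge N_0$, the class has $1+Jn\le N$ members, and $n\ge\lambda^2K\log K$. Moreover,
$$\delta\le4N^{-1/16}\le\tfrac14,\qquad J\delta\le\tfrac12.\tag{6}$$
The remaining hypothesis of Lemma 2 becomes $\sigma\varepsilon^2\le d/32$.

### A.4. Per-Epoch Properties of FALCON+

We need the guarantee of Simchi-Levi and Xu (2022) in expectation, without logarithmic factors in $T$. The following is a per-context version of their induction. Qin and Zhang (2026) also give a per-context analysis.

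Suppose that, from $\ell$ i.i.d. samples collected under any action selection kernel, the oracle returns a predictor with expected squared $L_2$ error at most $\mathcal E(\ell)$ under the same distribution. Assume $\mathcal E$ is nonincreasing.

FALCON+ uses epoch lengths $\ell_1\le\ell_2\le\cdots$ and stops at round $T$. Set $\gamma_1=0$ and $\hat f_1=0$. For $m\ge2$, fit $\hat f_m$ on epoch $m-1$ and set $\gamma_m=\sqrt{K/\mathcal E(\ell_{m-1})}$. Let $\hat\Delta_m(x,a)=\max_b\hat f_m(x,b)-\hat f_m(x,a)$.

In epoch $m$, every action except one greedy action is played with probability $p_m(a\mid x)=1/(K+\gamma_m\hat\Delta_m(x,a))$. The greedy action takes the remaining mass, which is at least $1/K$. Consequently,
$$\frac1{p_m(a\mid x)}\le K+\gamma_m\hat\Delta_m(x,a),\qquad\gamma_m\sum_ap_m(a\mid x)\hat\Delta_m(x,a)\le K.\tag{7}$$

**Lemma 3.** *The expected regret of each round in epoch $m\ge2$ is at most $10\sqrt{K\mathcal E(\ell_{m-1})}$. With least squares over $N$ predictors, it is at most $18\sqrt{d/\ell_{m-1}}$.*

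*Proof.* Fix a context and suppress it from the notation. Define
$$\Delta(a)=\max_bf^*(b)-f^*(a),\qquad z_m(a)=|\hat f_m(a)-f^*(a)|,\qquad v_m=\max_a\{z_m(a)-\Delta(a)/4\}.$$
The inequality $z_m\le\Delta/4+v_m$ implies $|\max\hat f_m-\max f^*|\le v_m$, and hence
$$\tfrac34\Delta(a)-2v_m\le\hat\Delta_m(a)\le\tfrac54\Delta(a)+2v_m.\tag{8}$$
By the AM–GM inequality, (7) and (8),
$$z_m(a)\le2\gamma_mp_{m-1}(a)z_m(a)^2+\frac{K+\gamma_{m-1}\big(\frac54\Delta(a)+2v_{m-1}\big)}{8\gamma_m}.$$
Since $\gamma_{m-1}\le\gamma_m$ and $5/32\le1/4$,
$$\gamma_mv_m\le2\gamma_m^2\sum_ap_{m-1}(a)z_m(a)^2+\frac K8+\frac{\gamma_{m-1}v_{m-1}}4.$$
Take expectations over the history and an independent context. The first term has mean at most $2K$, so induction from $\gamma_1=0$ gives $\gamma_m\mathbb Ev_m\le3K$. By (7) and (8), the expected regret per round is at most $\frac43(K+6K)/\gamma_m\le10K/\gamma_m$.

It remains to check the standard bound $\mathcal E(\ell)=3\log N/\ell$ for least squares. For $f\in\mathcal F$, put $g=f-f^*$ and
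$$D_f=\sum_{s\le\ell}\big[(f^*(x_s,a_s)-r_s(a_s))^2-(f(x_s,a_s)-r_s(a_s))^2\big].$$
Each summand equals $2g\xi-g^2$, where $\xi$ is conditionally centered and lies in an interval of length one. Hoeffding's lemma and the inequality $e^{-v/2}\le1-v/3$ on $[0,1]$ give $\mathbb Ee^{D_f}\le e^{-\ell\|g\|^2/3}$.

The least squares solution has $D_{\hat f}\ge0$. Therefore
$$\mathbb E\,e^{\ell\|\hat f-f^*\|^2/3}\le\sum_{f\in\mathcal F}\mathbb E\,e^{D_f+\ell\|f-f^*\|^2/3}\le N,$$
and Jensen's inequality finishes the proof. ∎

### A.5. Bounding the Minimax Regret

**Proof of Theorem 2.** Write $R=R_M$ and $b=R/d=(T/d)^{1/(2-2^{-M})}\ge1$. Let $s_j=b^{2-2^{1-j}}$ for $1\le j\le M+1$. Then
$$s_1=b,\qquad s_{M+1}=T/d,\qquad s_{j+1}=b\sqrt{s_j}.$$
Define two grids, $t_j^\pm=d\,s_j\,4^{\pm(M+1-j)}$. Both end at $T$, and for $1\le j\le M$,
$$t_1^\pm=4^{\pm M}R,\qquad t_{j+1}^\pm\sqrt{d/t_j^\pm}=2^{\pm(M-j-1)}R.\tag{9}$$

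*Upper bound.* Discard the indices with $t_j^-<1$, and use the remaining values $\lceil t_j^-\rceil\le2t_j^-$ as epoch lengths. Consecutive grid values have ratio at least four. The algorithm thus makes at most $\min\{M,\log_4T\}$ calls, each with one read, and is admissible.

By (9), the first retained grid value is at most $2R$, so the first epoch costs at most $4R$. By Lemma 3 and (9), the other epochs cost at most
$$36\sum_{j=1}^M2^{-(M-j-1)}R\le144R.$$

*Lower bound when $R<4\sqrt{dT}$.* Under Assumption 1, $N/(K\log K)\ge N^{1/4}\ge2^{16}$. Theorem 1 gives regret at least $\sqrt{dT}/46\ge R/184$.

*Lower bound when $R\ge4\sqrt{dT}$.* In this case $M+1\le2^{M+2}-2\le\log(T/d)\le N^{1/20}$, so (6) holds with $J=M+1$. For $1\le j\le M$,
$$\frac{t^+_{j+1}}{t^+_j}=\frac{b^{2^{-j}}}4\ge\frac{b^{2^{-M}}}4=\frac{R^2}{4dT}\ge4.$$
Set $\sigma_0=0$ and $\sigma_j=\lfloor t_j^+\rfloor$ for $j\ge1$. Since $t_j^+\ge d\ge4$, we have $\sigma_{j+1}-\sigma_j\ge t_{j+1}^+/2$ for $0\le j\le M$.

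Use the amplitudes $\varepsilon_0=1$ and $\varepsilon_j=\sqrt{d/(32t_j^+)}$ for $1\le j\le M$. They satisfy $\sigma_j\varepsilon_j^2\le d/32$. By (9) and $32\sqrt{32}<182$,
$$\frac{\varepsilon_j(\sigma_{j+1}-\sigma_j)}8\ge\frac{2^{M-j}R}{182},\qquad0\le j\le M.$$

Let $q_j$ be the null probability of no call in $(\sigma_j,\sigma_{j+1}]$. The windows are disjoint and the expected number of calls is at most $M$, so $\sum_jq_j\ge1$. If $\bar R$ is the algorithm's worst-case regret, Lemma 2 gives $q_j-\delta\le182\cdot2^{j-M}\bar R/R$. Summing and using (6),
$$\frac12\le1-(M+1)\delta\le\frac{364\bar R}R.$$
Hence $\bar R\ge R/728$. ∎

**Proof of Corollary 1.** For $M=\lceil\log_2\log_2(T/d)\rceil$ we have $R_M\le2\sqrt{dT}$, so the regret is at most $300\sqrt{dT}$. Conversely, $\mathrm{Reg}^*(T,M)\le C\sqrt{dT}$ implies $R_M\le750C\sqrt{dT}$. This forces $2^{M+2}\ge\log(T/d)/\log(750C)$. ∎

**Proof of Theorem 3.** *Lower bound.* Let $k=\lceil(400\rho)^2\rceil$, $\sigma_j=\lceil d\rceil k^j$ and $J=\lfloor\log_k(T/\lceil d\rceil)\rfloor\le N^{1/20}$. For $0\le j<J$, apply Lemma 2 to the window $(\sigma_j,\sigma_{j+1}]$ with $\varepsilon_j=\sqrt{d/(32\sigma_j)}$. Since $\sigma_{j+1}-\sigma_j\ge\sigma_{j+1}/2$,
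$$\frac{\varepsilon_j(\sigma_{j+1}-\sigma_j)}8\ge\frac{\sqrt{k\,d\,\sigma_{j+1}}}{91}.$$
Competitiveness at time $\sigma_{j+1}$ therefore gives $q_j\le\delta+91\rho/\sqrt k\le1/2$. The expected number of calls under $\mathbb P_0$, and hence for some table, is at least
$$J/2\ge\tfrac12\log_k(T/d)-1.$$
Finally, $\log k=O(\log\rho)$.

*Upper bound.* Let $k=\lfloor(\rho/52)^2\rfloor\ge4$ and $\ell_m=\lceil d\rceil k^{m-1}$. Up to time $t$, the first epoch costs at most $\min\{t,2d\}\le\sqrt{2dt}$. A round $s$ in epoch $m\ge2$ has $s\le2k\ell_{m-1}$, so by Lemma 3 it costs at most $18\sqrt{2kd/s}$. Thus
$$\mathrm{Reg}(t)\le\sqrt{2dt}+36\sqrt{2kdt}\le52\sqrt{kdt}\le\rho\sqrt{dt}.$$
There are at most $1+\log_k(T/d)$ calls, and $\log k=\Omega(\log\rho)$. ∎

**Proof of Theorem 4.** Let $b=T^\theta$, $t_1=b$ and $t_{j+1}=bt_j^\beta$. Then $t_{M+1}=T$, and each ratio $t_{j+1}/t_j$ tends to infinity. Throughout, $T$ is sufficiently large.

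*Upper bound.* We use Theorem 2(ii) of Rakhlin, Sridharan and Tsybakov (2017). It states that, for a realizable $[0,1]$-valued class with empirical entropy $O(\eta^{-p})$ and responses in $[0,1]$, their aggregation-of-leaders estimator has expected squared error $O(\ell^{-2\beta})$ from $\ell$ samples.

This estimator is computed from the values of the class on the sample. With the star aggregate of Audibert (2007) as its last step, it returns a mixture of two predictors. It thus costs one call and two reads. With epoch lengths $\lceil t_j\rceil$, Lemma 3 gives regret
$$O\Big(t_1+\sum_{j=1}^Mt_{j+1}t_j^{-\beta}\Big)=O(b).$$

*Lower bound.* Let $\sigma_0=0$ and $\sigma_j=\lfloor t_j\rfloor$. Use the table class with $|\mathcal X|=T^2(T+B)$ and
$$\varepsilon_0=(12\kappa\log T)^{-1/p},\qquad\varepsilon_j=\tfrac15t_j^{-\beta}\ \ (1\le j\le M),\qquad n_j=\big\lfloor\exp(\varepsilon_j^{-p}/2)\big\rfloor.$$
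Here $\varepsilon_j\le\varepsilon_0$ for all $j$.

We check the covering condition. At scale $\eta$, the constant $1/2$ covers every predictor with $\varepsilon_j\le\eta$. Other predictors exist only if $\eta<\varepsilon_0$, and there are at most $(M+1)\exp(\eta^{-p}/2)$ of them. The covering number is therefore at most $\exp(\eta^{-p})$.

Take $\lambda_j=n_j^{1/3}$. Since $n_j\ge\lfloor T^{6\kappa}\rfloor$, we have $n_j\ge\lambda_j^2K\log K$, and the error $\delta$ in Lemma 2 tends to zero for every $j$. The remaining hypothesis is trivial for $j=0$. For $j\ge1$,
$$\sigma_j\varepsilon_j^2\le5^{-(2+p)}\varepsilon_j^{-p}\le\frac{\varepsilon_j^{-p}}{24}\le\frac K4\log\lambda_j.$$
Some window $(\sigma_j,\sigma_{j+1}]$ has no-call probability at least $1/(M+1)$. For that window, Lemma 2 gives regret $\Omega(\varepsilon_jt_{j+1})=\Omega(b(\log T)^{-1/p})$. ∎
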